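# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN NONPARAMETRIC CENSORED REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $y=\max[0,m(x)-e]$, with $m$ and the distribution of $e$ unknown, Lewbel and Linton estimate $m(x)$ by integrating the reciprocal of a local linear regression on a generated regressor. This paper gives a short, self-contained proof of their limit theorem for that estimator. A leave-two-out covariance identity controls the generated regressor, and one application of the Cauchy–Schwarz inequality linearizes the integral. No kernel is differentiated, and neither empirical process theory nor sample splitting is used. We restore a missing density factor in the variance and make explicit the conditions that the original statement omits: a support condition, regular design densities, a twice continuously differentiable second stage regression function, and lower bounds on the bandwidth.

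JEL Codes: C14 C24 C13

Keywords: Censored Regression, Generated Regressor, Local Linear, Leave-One-Out

## 1 Introduction

Suppose that $Y_i=\max[0,m(X_i)-e_i]$, where $X_i$ is an observed $d$ vector and the error $e_i$ is centered and independent of $X_i$. Lewbel and Linton (2000), hereafter LL, estimate $m$ in three steps. They regress $Y$ on $X$, regress $I(Y>0)$ on the fitted values, and integrate the reciprocal of the second fit. Their Theorem 5, the main result of their appendix, says that this estimator is asymptotically normal at the usual nonparametric rate.¹

The difficulty is that the fitted values depend on all the responses, and they appear inside the second stage kernel. LL handle this with a Taylor expansion in all $n$ fitted values. Mammen, Rothe, and Schienle (2012) handle it with a general theorem based on empirical process theory.

This paper gives an elementary proof, in three steps.

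1. One response moves any fitted value by only $O_p(1/nh^d)$, where $h$ is the bandwidth. A short covariance calculation then lets us put the true regressor inside the second stage kernel.
2. The second stage numerator is already of the target order in $L^2$. So every factor multiplying it, including the random range of integration, can be replaced by its limit, with no rate required.
3. What remains is a bias plus a sum of conditionally independent terms of order $n^{-1/2}$.

The theorem of LL cannot be proved exactly as printed. Its variance lacks a factor $1/f(x)$, and it omits conditions on the support, the design, the second stage regression function, and the bandwidth. Section 4 lists these conditions and shows where each arises in LL. In particular, we require $nh^{d+2}/\log n\to\infty$ and a companion condition tied to the moments of $Y$. We make no claim for smaller bandwidths.

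¹ Numbering and comments refer to the version of January 5, 2000. A later version appeared as Lewbel and Linton (2002).

## 2 The Censored Regression Function

Let $F$ be the distribution function of $e$, let $\lambda$ be the upper end of its support, and put $D=I(Y>0)$. Define
$$r(z)=E(Y|X=z),\qquad s(z)=E(D|X=z),\qquad \sigma_r^2(z)=\operatorname{var}(Y|X=z),$$
$$\mathfrak F(v)=\int_{-\infty}^vF(y)\,dy,\qquad q=F\circ\mathfrak F^{-1}\ \text{ on }(0,\infty).$$
The following identification formula is due to LL (their Theorem 2).

**Theorem 1** *Let $e$ be independent of $X$, with mean zero, continuous $F$, and $\lambda<\infty$. Then $q=1$ on $[\lambda,\infty)$. If $s(x)>0$, then $s(x)=q(r(x))$ and, for every $\lambda_*\ge\lambda$,*
$$m(x)=\lambda_*-\int_{r(x)}^{\lambda_*}\frac{dt}{q(t)}.\tag{1}$$

PROOF. Tonelli's theorem gives $E\max(0,v-e)=\mathfrak F(v)$, so $r=\mathfrak F\circ m$. Also $s=F\circ m$. The function $\mathfrak F$ maps $\{F>0\}$ increasingly onto $(0,\infty)$, and its inverse has derivative $1/q$. For $v\ge\lambda$ we have $\mathfrak F(v)=E(v-e)=v$, so $q(v)=1$. The integral in (1) is therefore $\mathfrak F^{-1}(\lambda_*)-\mathfrak F^{-1}(r(x))=\lambda_*-m(x)$. ■

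### 2.1 Comparison With Alternative Proofs

LL differentiate the second stage estimator twice with respect to the generated regressors. They bound the resulting sums in four lemmas, one of which has seven parts. Some of those parts allow for a nonzero value of $E[D-q(r(X))|X]$. That conditional mean vanishes, because $s=q\circ r$, and we use this fact throughout.

The closest earlier work is Mammen, Rothe, and Schienle (2012). They derive a uniform expansion for local linear regression on generated covariates and apply it to the censored model. The linear effect of the first stage error that appears below is the one they found. Their result covers many other estimators. Its proof uses covering number bounds for a function class containing the first stage estimator, together with twice differentiable kernels and a twice differentiable density for $r(X)$. Our argument needs none of these. Wu, Bonvini, Kennedy, Brand, and Xie (2026, Section 1.3) use essentially our decomposition (8), and avoid the empirical process conditions by fitting the first stage on a separate sample. That changes the estimator.

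The covariance identity in Lemma 2 is the "double centering" device of Chen, Syrgkanis, and Austern (2022, Lemma 2), who trace it to work on cross-validation and the Efron–Stein inequality. We prove the version that we need. Lemma 1 collects standard facts about local linear regression, as in Ruppert and Wand (1994) and Masry (1996), and is also proved here. The contribution of this paper is to combine the covariance identity with an $L^2$ linearization, so that no higher order expansion is needed.

## 3 Estimation

Let $K$ be a univariate kernel, and write $\mathcal K(w)=\prod_{k=1}^dK(w_k)$, $\|\mathcal K\|^2=\int\mathcal K^2$, and $\mu_2=\int w^2K(w)\,dw$.

Let $\hat r$ be the local linear regression of $Y_i$ on $X_i$, with kernel $\mathcal K$ and bandwidth $h=h_n$. Let $\hat q$ be the local linear regression of $D_i$ on $\hat r(X_i)$, with kernel $K$ and the same bandwidth. The estimator of LL is
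$$\hat m(x)=\hat\lambda_r-\int_{\hat r(x)}^{\hat\lambda_r}\frac{dt}{\hat q(t)},\qquad \hat\lambda_r=\max_{i\le n}\hat r(X_i).\tag{2}$$
The proof shows that (2) is well defined with probability tending to one.

## 4 Asymptotic Properties

### 4.1 Assumptions

Let $\mathcal X$ be the support of $X$. Put $J=r(\mathcal X)$, $\lambda_r=\sup J$, and $p(w)=(1,w')'$. The first assumption contains what we need from the hypotheses of LL.

**Assumption 1.**

(a) The observations are i.i.d., the conditions on $e$ in Theorem 1 hold, and $EY^\nu<\infty$ for some $\nu>2$.

(b) $K$ is a symmetric Lipschitz probability density with compact support, which we rescale to lie in $[-1,1]$.

(c) $\mathcal X$ is compact, $X$ has a density $f$, and $f$ and $s$ are bounded away from zero on $\mathcal X$. The function $r$ is twice continuously differentiable on a neighborhood of $\mathcal X$.

(d) $\limsup nh^{d+4}<\infty$.

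The second assumption contains the conditions that their Theorem 5 does not list.

**Assumption 2.**

(a) $\lambda_r\ge\lambda$.

(b) $f$ is bounded, and the eigenvalues of $\bar M_1(z)=\int\mathcal K(w)p(w)p(w)'f(z+hw)\,dw$ are bounded away from zero, uniformly in $z\in\mathcal X$ and large $n$.

(c) $J$ is an interval. On $J$, the variable $r(X)$ has a density $f_r$ bounded above and away from zero, and $q$ is twice continuously differentiable.

(d) $nh^{d+2}/\log n\to\infty$ and $n^{1-1/\nu}h^{d+1}/\log n\to\infty$.

REMARKS A.

1. LL assert (a) after their Theorem 2 and use it in the form $q(\lambda_r)=1$. Without it, the population version of (2) exceeds $m(x)$ by $\lambda_r-\max_{\mathcal X} m>0$.

2. Their proof of Lemma 3.1 uses the bounds in (b). The eigenvalue condition holds, for example, if $\mathcal X$ is convex and $K(0)>0$.

3. Their Lemma 2 and their equation (25) rely on (c). Their equation (23) also differentiates $f_r$, which we do not even assume to be continuous.

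4. Some lower bound on $h$ is needed for (2) to exist. The first condition in (d) is the one that accompanies Assumption B in their Theorem 4. The second is used only to prove $\max_i|\hat r(X_i)-r(X_i)|=o_p(h)$. It can therefore be dropped if one takes the uniform rate in their equation (26) as given, as they do. It also follows from the first condition and the usual requirement for that rate, $n^{1-2/\nu}h^d/\log n\to\infty$.

### 4.2 Distribution of the Censored Regression Function Estimator

Let $\beta(z)=\frac12\mu_2\operatorname{tr}\nabla^2r(z)$, and define
$$b_m(x)=\frac{\beta(x)}{s(x)}+b_q(x),\qquad b_q(x)=\int_{r(x)}^{\lambda_r}\frac{\frac12\mu_2q''(t)-q'(t)E[\beta(X)|r(X)=t]}{q^2(t)}\,dt.$$
The integrand is bounded, so $b_m$ is bounded and continuous on $\mathcal X$.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $x$ be an interior point of $\mathcal X$ at which $f$ is continuous. Then*
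$$\hat m(x)-m(x)=\frac{\hat r(x)-r(x)}{s(x)}+h^2b_q(x)+o_p\big((nh^d)^{-1/2}\big),\tag{3}$$
*and*
$$\sqrt{nh^d}\,\big(\hat m(x)-m(x)-h^2b_m(x)\big)\Longrightarrow N\left(0,\ \frac{\sigma_r^2(x)\,\|\mathcal K\|^2}{f(x)\,q^2(r(x))}\right).\tag{4}$$

REMARKS B.

1. The variance printed in LL omits $f(x)$. To see that the factor belongs there, take $m>\lambda$ on $\mathcal X$. Then nothing is censored, $\hat q\equiv1$, and $\hat m$ is the ordinary local linear estimator.

2. LL assume three derivatives of $r$, while two suffice here. The cases $\lambda_r=\lambda$ and $nh^{d+4}\to c>0$ are both included.

## 5 Extensions and Conclusions

To first order, the second stage and the integration contribute only a bias to $\hat m(x)$. The proof uses little about the first stage beyond its being a uniformly accurate linear smoother with small weights.

The bounds on $f_r$ can be localized. The set $T$ in the appendix need only cover $[r(x),\lambda_r]$ with a margin of order $h$. So the bounds are needed only on a neighborhood of that interval in $J$.

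If $\lambda_r>\max[\lambda,r(x)]$, they are not needed near $\lambda_r$ either, provided we set $\hat q=1$ wherever the local fit is singular. Fix $\lambda_0$ strictly between these two numbers. By Lemma 1(d), with probability tending to one, every observation that receives weight at a point $t\ge\lambda_0$ is uncensored, so $\hat q(t)=1$. The proof then applies with $\lambda_0$ in place of both $\hat\lambda_r$ and $\lambda_r$.

## A Appendix

Put $\delta=(nh^d)^{-1/2}$. The bandwidth conditions give $h\to0$ and, for large $n$,
$$h^2=O(\delta),\qquad n^{-1/2}=o(\delta),\qquad (nh)^{-1/2}\le\delta,\qquad \delta\sqrt{\log n}=o(h).\tag{5}$$
Write
$$r_i=r(X_i),\qquad \hat r_i=\hat r(X_i),\qquad \Delta_i=\hat r_i-r_i,\qquad \varepsilon_i=Y_i-r_i,\qquad u_i=D_i-q(r_i).$$
Let $E_X$ denote expectation given the design $X_1,\dots,X_n$, and put $\|W\|_X=(E_X|W|^2)^{1/2}$. The letter $C$ denotes a constant that may change from line to line, and $\iota$ is the first unit vector.

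Given the design, the pairs $(\varepsilon_i,u_i)$ are independent and centered, and $|u_i|\le1$. Also $E_X|\varepsilon_i|^\nu\le C$. Indeed, $m=\mathfrak F^{-1}\circ r$ is continuous and hence bounded on $\mathcal X$, so $Y$ is within a constant of $\max(0,-e)$, which is independent of $X$.

Only the values of $q$ on $J$ enter the data, or formula (1) with $\lambda_*=\lambda_r$. We may therefore redefine $q$ outside $J$ so that $q$, $1/q$, $q'$ and $q''$ are bounded and continuous on $\mathbb R$.

We use one standard uniform law of large numbers. Let $Z_i$ be $X_i$ (with $k=d$) or $r_i$ (with $k=1$). Let $\zeta_i$ be $1$ or $u_i$, and let $\phi$ be Lipschitz with compact support. Then
$$\sup_z|A_n(z)-EA_n(z)|=o_p(1),\qquad A_n(z)=\frac1{nh^k}\sum_i\zeta_i\,\phi\Big(\frac{Z_i-z}h\Big).\tag{6}$$
To see this, note that Bernstein's inequality bounds the probability of a deviation $\eta$ at one point by $2\exp(-c_\eta nh^k)$. The function $A_n$ vanishes outside a fixed bounded set and has Lipschitz constant $Ch^{-k-1}$. A union bound over a grid with polynomially many points therefore suffices, since $nh^k/\log n\to\infty$.

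The first lemma collects the facts about the first stage. Let $I(t)=\{i:|r_i-t|\le2h\}$.

LEMMA 1. *There are events $\mathcal E_n$, determined by the design and with probability tending to one, such that the following hold.*

*(a) On $\mathcal E_n$ we have $\#I(t)\le Cnh$ for all $t$. Also $\hat r(z)=\sum_j\ell_j(z)Y_j$ for $z\in\mathcal X$, where the weights depend only on the design and satisfy*
$$|\ell_j(z)|\le C\delta^2,\qquad\sum_j|\ell_j(z)|\le C,\qquad\sum_i|\ell_j(X_i)|\le C.$$

*(b) The bias $B(z)=\sum_j\ell_j(z)r_j-r(z)$ satisfies $|B|\le Ch^2$ on $\mathcal E_n$. Moreover $\sup_{\mathcal X}|h^{-2}B-\beta_h|=o_p(1)$, where the $\beta_h$ are nonrandom, uniformly bounded, and converge to $\beta$ at $x$ and almost everywhere on $\mathcal X$.*

*(c) $\delta^{-1}[\hat r(x)-r(x)-h^2\beta(x)]\Longrightarrow N(0,\sigma_r^2(x)\|\mathcal K\|^2/f(x))$.*

*(d) $\omega\equiv\max_i|\Delta_i|/h=o_p(1)$.*

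From now on we work on $\mathcal E_n$. With $\ell_{ij}=\ell_j(X_i)$, parts (a) and (b) give
$$\Delta_i=B(X_i)+\sum_j\ell_{ij}\varepsilon_j,\qquad\|\Delta_i\|_X\le C\delta.\tag{7}$$

### A.1 Main Result

PROOF OF THEOREM 2. The dependence between the two stages is handled by the following inequality.

LEMMA 2. *Let the index set $I$ and the functions $g_i$ be determined by the design. Suppose each $g_i$ has Lipschitz constant one and $g_i(0)=0$. Then*
$$\Big\|\sum_{i\in I}u_i\,g_i(\Delta_i)\Big\|_X\le C\big(\delta\sqrt{\#I}+\delta^2\,\#I\big).$$

Fix $\kappa\in(0,1)$ with $\int_\kappa^1K>0$. Let $T$ be the set of points within $\kappa h$ of $J$, and let $\|\cdot\|_T$ be the norm of $L^2(T,dt)$. For scalar $w$, put $H(w)=K(w)p(w)$ and $G(w)=K(w)p(w)p(w)'$. Both are bounded and Lipschitz. Define
$$\rho(y,t)=q(y)-q(t)-q'(t)(y-t),\qquad v_i(t)=\rho(r_i,t)-q'(t)\Delta_i.$$
Then $D_i=q(t)+q'(t)(\hat r_i-t)+u_i+v_i(t)$ exactly. A local linear fit reproduces linear functions, so whenever $\hat M(t)$ is invertible,
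$$\hat q(t)-q(t)=\iota'\hat M(t)^{-1}\hat V(t),\tag{8}$$
where
$$\hat M(t)=\frac1{nh}\sum_iG\Big(\frac{\hat r_i-t}h\Big),\qquad\hat V(t)=\frac1{nh}\sum_iH\Big(\frac{\hat r_i-t}h\Big)[u_i+v_i(t)].$$
Let $V$ be $\hat V$ with $r_i$ in place of $\hat r_i$ inside $H$. Put $\bar M(t)=\int G(w)f_r(t+hw)\,dw$.

LEMMA 3. *(a) $\|V\|_T=O_p(\delta)$ and $\|\hat V-V\|_T=o_p(\delta)$.*

*(b) Uniformly on $T$, $\bar M^{-1}=O(1)$, $\hat M^{-1}=\bar M^{-1}+o_p(1)$, and $\hat q=q+o_p(1)$.*

Let $a(t)=1/[f_r(t)q^2(t)]$ on $[r(x),\lambda_r]$, and $a(t)=0$ elsewhere.

LEMMA 4. $\int a(t)\,\iota'V(t)\,dt=h^2b_q(x)+o_p(\delta)$.

We now assemble these. Since $f_r$ is bounded below, $\lambda_r-\max_ir_i=O_p(1/n)$. Together with Lemma 1(c) and (d), this gives
$$\hat\lambda_r-\lambda_r=o_p(h),\qquad\hat r(x)-r(x)=O_p(\delta)=o_p(h).\tag{9}$$
With probability tending to one, the range of integration in (2) therefore lies in $T$, where $\hat q$ is defined and bounded away from zero. Subtracting (1), with $\lambda_*=\lambda_r$, from (2) gives
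$$\hat m(x)-m(x)=\int_{r(x)}^{\hat r(x)}\frac{dt}{q}+\int_{\lambda_r}^{\hat\lambda_r}\Big(1-\frac1q\Big)dt+\int_{\hat r(x)}^{\hat\lambda_r}\frac{\hat q-q}{q\hat q}\,dt.\tag{10}$$
Because $1/q$ is Lipschitz, the first term is $[\hat r(x)-r(x)]/s(x)+O_p(\delta^2)$. Because also $q(\lambda_r)=1$, the second is at most $C(\hat\lambda_r-\lambda_r)^2=o_p(h^2)=o_p(\delta)$ in absolute value.

By (8), the third term equals $\int_T\hat A'\hat V\,dt$, where
$$\hat A(t)=\big[I(t\le\hat\lambda_r)-I(t\le\hat r(x))\big]\,\frac{\hat M(t)^{-1}\iota}{q(t)\hat q(t)}.$$
We claim that $\|\hat A-a\iota\|_T=o_p(1)$. By (9), the bracket differs from the indicator of $[r(x),\lambda_r]$ on a set of length $o_p(1)$. By Lemma 3(b), the fraction is uniformly within $o_p(1)$ of the bounded function $\bar M^{-1}\iota/q^2$. By Lebesgue's differentiation theorem, $\bar M(t)\to f_r(t)\operatorname{diag}(1,\mu_2)$ for almost every $t\in J$. Bounded convergence proves the claim.

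The Cauchy–Schwarz inequality and Lemma 3(a) now give
$$\Big|\int_T\hat A'\hat V\,dt-\int_Ta\,\iota'V\,dt\Big|\le\|\hat A-a\iota\|_T\|\hat V\|_T+\|a\|_T\|\hat V-V\|_T=o_p(\delta).$$
Lemma 4 then yields (3), and Lemma 1(c) yields (4). ■

### A.2 Proofs of Lemmas

PROOF OF LEMMA 1. With $U_j=(X_j-z)/h$, the local linear weights are
$$\ell_j(z)=\delta^2\iota'M_1(z)^{-1}p(U_j)\mathcal K(U_j),\qquad M_1(z)=\delta^2\sum_j\mathcal K(U_j)p(U_j)p(U_j)'.$$

(a) By (6), $M_1=\bar M_1+o_p(1)$ uniformly. Apply (6) also to a Lipschitz function that dominates the indicator of $[-2,2]^k$. We find that, with probability tending to one:

- $|M_1^{-1}|\le C$ on $\mathcal X$;
- every cube of side $2h$ contains at most $Cnh^d$ of the $X_j$;
- $\#I(t)\le Cnh$ for all $t$.

Let $\mathcal E_n$ be this event. The bounds on the weights follow, since $\ell_j(z)=0$ unless $U_j\in[-1,1]^d$.

(b) The weights reproduce linear functions. So, uniformly on $\mathcal X$,
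$$h^{-2}B(z)=\tfrac12\sum_j\ell_j(z)\,U_j'\nabla^2r(z)U_j+o(1).$$
This is bounded by (a). By (6), it is uniformly within $o_p(1)$ of
$$\beta_h(z)=\tfrac12\iota'\bar M_1(z)^{-1}\int p(w)\mathcal K(w)\,w'\nabla^2r(z)w\,f(z+hw)\,dw.$$
At every Lebesgue point of $f$ in $\mathcal X$, including $x$, we have $\bar M_1(z)\to f(z)\operatorname{diag}(1,\mu_2,\dots,\mu_2)$ and hence $\beta_h(z)\to\beta(z)$.

(c) By (6), $\delta^{-2}\sum_j\ell_j^2(x)\to_p\|\mathcal K\|^2/f(x)$. The function $\sigma_r^2$ is continuous, by dominated convergence. By (a), $\sum_j|\ell_j(x)/\delta|^\nu\le C\delta^{\nu-2}\to0$. Apply Lyapunov's theorem to $\delta^{-1}\sum_j\ell_j(x)\varepsilon_j$, conditionally on the design, and use (b) and $h^2=O(\delta)$.

(d) Let $\tau=n^{1/\nu}$. Since $E|\varepsilon_1|^\nu<\infty$, we have $\max_j|\varepsilon_j|\le\tau$ with probability tending to one. Truncating $\varepsilon_j$ at $\tau$ changes its conditional mean by at most $C\tau^{1-\nu}\le C\tau\delta^2$. Bernstein's inequality, applied conditionally to the truncated version of (7), and a union bound over $i$ give
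$$\max_i|\Delta_i|=O_p\big(h^2+\delta\sqrt{\log n}+\tau\delta^2\log n\big).$$
This is $o_p(h)$ by Assumption 2(d). ■

PROOF OF LEMMA 2. For $i\ne j$, put
$$\gamma_i=g_i(\Delta_i-\ell_{ii}\varepsilon_i),\qquad\gamma_{ij}=g_i(\Delta_i-\ell_{ii}\varepsilon_i-\ell_{ij}\varepsilon_j).$$
By (7), $\gamma_i$ does not involve $Y_i$, and $\gamma_{ij}$ involves neither $Y_i$ nor $Y_j$. Since $|\ell_{ij}|\le C\delta^2$,
$$\|g_i(\Delta_i)-\gamma_i\|_X\le C\delta^2,\qquad\|\gamma_i-\gamma_{ij}\|_X\le C\delta^2,\qquad\|\gamma_i\|_X\le C\delta.$$
Replacing each $g_i(\Delta_i)$ by $\gamma_i$ therefore costs at most $C\delta^2\,\#I$.

In each of the products $u_iu_j\gamma_{ij}\gamma_j$, $u_iu_j\gamma_i\gamma_{ji}$ and $u_iu_j\gamma_{ij}\gamma_{ji}$, one of $u_i,u_j$ is conditionally independent of the remaining factors. All three thus have conditional mean zero, and
$$E_X[u_i\gamma_i\,u_j\gamma_j]=E_X\big[u_iu_j(\gamma_i-\gamma_{ij})(\gamma_j-\gamma_{ji})\big]\le C\delta^4.$$
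Hence $\|\sum_{i\in I}u_i\gamma_i\|_X^2\le C\delta^2\,\#I+C\delta^4(\#I)^2$. ■

PROOF OF LEMMA 3. (a) Define
$$N(t)=\frac1{nh}\sum_{i\in I(t)}H\Big(\frac{r_i-t}h\Big)u_i,\qquad S(t)=\frac1{nh}\sum_{i\in I(t)}|v_i(t)|,$$
$$R(t)=\frac1{nh}\sum_{i\in I(t)}\Big[H\Big(\frac{r_i+\Delta_i-t}h\Big)-H\Big(\frac{r_i-t}h\Big)\Big]u_i.$$
When $\omega\le1$, only indices in $I(t)$ contribute to $\hat M$, $\hat V$ and $V$. On that event,
$$|V|\le|N|+CS,\qquad|\hat V-V|\le|R|+C\omega S.\tag{11}$$
The following bounds hold for each $t$, without conditioning on $\omega\le1$.

- By independence, $\|N(t)\|_X\le C(nh)^{-1/2}\le C\delta$.
- For $i\in I(t)$ we have $|v_i(t)|\le C(h^2+|\Delta_i|)$. So $\|S(t)\|_X\le C\delta$ by (7).
- The bracket in $R(t)$, as a function of $\Delta_i$, vanishes at zero and has Lipschitz constant $C/h$. Lemma 2, applied to each coordinate, gives
$$\|R(t)\|_X\le\frac C{nh^2}\big(\delta\sqrt{nh}+\delta^2nh\big)\le\frac{C\delta^2}h=o(\delta).$$

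Square these bounds, integrate over $T$, and apply Markov's inequality. This gives $\|N\|_T+\|S\|_T=O_p(\delta)$ and $\|R\|_T=o_p(\delta)$. Part (a) follows from (11) and $\omega=o_p(1)$.

(b) For large $n$ and every $t\in T$, the set $\{w:t+hw\in J\}$ contains $[\kappa,1]$ or $[-1,-\kappa]$. The integral of $G$ over either interval is positive definite, so $\bar M^{-1}$ is uniformly bounded. When $\omega\le1$, replacing $\hat r_i$ by $r_i$ changes $\hat M$ by at most $C\omega$. Hence $\hat M=\bar M+o_p(1)$ uniformly, by (6), and the same holds for the inverses.

Finally, $\sup_T|N|=o_p(1)$ by (6), while $|R|\le C\omega$ and $S\le Ch$ when $\omega\le1$. So $\sup_T|\hat V|=o_p(1)$ by (11), and (8) gives $\sup_T|\hat q-q|=o_p(1)$. ■

PROOF OF LEMMA 4. The substitution $t=r_i-hw$ gives
$$\int a\,\iota'V\,dt=\frac1n\sum_i\big[a_0(r_i)u_i-a_1(r_i)\Delta_i+h^2a_2(r_i)\big],$$
where
$$a_0(y)=\int K(w)\,a(y-hw)\,dw,\qquad a_1(y)=\int K(w)\,(aq')(y-hw)\,dw,$$
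$$a_2(y)=h^{-2}\int K(w)\,a(y-hw)\,\rho(y,y-hw)\,dw.$$
These three functions are nonrandom and bounded uniformly in $n$. By Taylor's theorem and Lebesgue's differentiation theorem, $a_1\to aq'$ and $a_2\to\frac12\mu_2aq''$ almost everywhere.

Inserting (7), we obtain
$$\int a\,\iota'V\,dt=\frac1n\sum_j\Big[a_0(r_j)u_j-\varepsilon_j\sum_ia_1(r_i)\ell_{ij}\Big]+\frac{h^2}n\sum_i\big[a_2(r_i)-a_1(r_i)h^{-2}B(X_i)\big].$$
Given the design, the first sum has independent centered terms. Their variances are bounded, because $\sum_i|\ell_{ij}|\le C$. The first term is therefore $O_p(n^{-1/2})=o_p(\delta)$.

In the second term, Lemma 1(b) lets us replace $h^{-2}B$ by $\beta_h$ at a cost of $o_p(h^2)$. This leaves $h^2$ times an average of bounded i.i.d. variables. The variance of that average tends to zero. By bounded convergence, its mean tends to
$$E\Big\{a(r(X))\big[\tfrac12\mu_2q''(r(X))-q'(r(X))\beta(X)\big]\Big\}=b_q(x).$$
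Since $h^2=O(\delta)$, the lemma follows. ■
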